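\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Err}{Err}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\mat}[1]{\boldsymbol{#1}}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\mA}{\mat A}
\newcommand{\mG}{\mat G}
\newcommand{\mK}{\mat K}
\newcommand{\mP}{\mat P}
\newcommand{\mS}{\mat S}
\newcommand{\mU}{\mat U}
\newcommand{\mW}{\mat W}
\newcommand{\mX}{\mat X}
\newcommand{\mL}{\mat\Lambda}
\newcommand{\I}{\mat I}
\newcommand{\bx}{\vect x}
\newcommand{\bg}{\vect g}
\newcommand{\bh}{\vect h}
\newcommand{\bv}{\vect v}
\newcommand{\PV}[1]{\overline{\mP}_{#1}}
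\newcommand{\PG}[1]{\overline{\mP}^{\mathrm G}_{#1}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Gaussian Blocks Equalize More Than Volume Sampling,\\ by at Most Two Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Volume sampling of $n$ rows gives the block Kaczmarz method a one-step mean-square rate $\mu_n$ that depends only on the singular values. We determine how far this rate can be improved by oblivious schemes, which draw their blocks without looking at the matrix. For every real matrix of full column rank $N$ and every $n<N$, we compare volume sampling with blocks of $n$ Gaussian combinations of the rows. The spectrum of the Gaussian expected projector is majorized by that of volume sampling, and the projector lies between the volume-sampling projectors for $n-2$ and $n+2$ rows. The Gaussian rate $\nu_n$ satisfies
\[
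\mu_n\le\nu_n\le\min\Big\{\mu_{n+2},\ \sqrt{\tfrac{\pi}{2}\,\tfrac{\mu_n}{1-\mu_n}}\Big\},
\]
and the first inequality is strict unless all singular values are equal. In the worst case over matrices with a given spectrum, no oblivious scheme has a one-step rate above $\nu_n$, whatever relaxation it uses. Spectra with two clusters show that the square root and the constant $\pi/2$ are sharp, and that $\mu_{n+2}$ cannot be replaced by any multiple of $\mu_{n+1}$.
\end{abstract}

\section{Introduction}

Projection methods solve a linear system by enforcing a few equations at a time. Their speed depends on how the equations are chosen, and randomization makes this speed predictable from the singular values. Strohmer and Vershynin~\cite{SV} showed this for single rows. For blocks of $n$ rows, the expected projector is known exactly when blocks are drawn in proportion to their squared volume~\cite{RK,XXZ}.

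Entezari, Banerjee and Kalantari~\cite{EBK} describe this projector by a Cayley--Hamilton recursion that flattens the spectrum as $n$ grows, a process they call spectral equalization. They also propose uniform sampling with a volume-dependent relaxation. Its guarantee is the volume-sampling rate $\mu_n$ multiplied by the ratio of the mean to the largest squared volume, yet it is the faster method in their experiments. They conclude by suggesting that equalization can be approximated without determinantal sampling.

This raises a quantitative question. How much equalization is available to a scheme that draws its blocks without looking at the matrix, and can it exceed that of volume sampling? The natural candidate uses Gaussian combinations of the rows~\cite{GR,RN}, which amounts to uniform sampling after a random rotation. Its expected projector has been much harder to analyze. The available estimates lose constant factors, or restrict the block size in terms of the dimension or the stable rank~\cite{RN,DR,DLNR}.

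We show that, for every real matrix of full column rank, Gaussian blocks equalize the spectrum at least as much as volume sampling with the same $n$. No oversampling, relaxation or constant factor is needed. We then find the limit of this improvement. Gaussian blocks have the best worst-case one-step rate among oblivious schemes, and their advantage over volume sampling is at most two additional rows and at most a square root. Both limits are sharp. The comparison rests on an exact representation: in the eigenbasis, a Gaussian block behaves like a volume sample in which two indices have been fixed in advance.

Section~\ref{sec:prelim} sets up the iteration and recalls the volume-sampling formula. Section~\ref{sec:results} states the results and Section~\ref{sec:proofs} proves them. Section~\ref{sec:examples} gives the examples that establish sharpness, and Section~\ref{sec:discussion} discusses earlier work and the scope of the results.

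\section{Preliminaries}\label{sec:prelim}

Throughout, $\mA\in\R^{M\times N}$ has rank $N$, the system $\mA\bx=\vect b$ has the solution $\bx_\star$, and $1\le n<N$. The eigenvalues of $\mA^T\mA$ are $\lambda_1\le\dots\le\lambda_N$, with orthonormal eigenvectors $\bv_j$, and $\mL:=\diag(\lambda)$. Each iteration draws an independent $\mS\in\R^{n\times M}$ and sets
\begin{equation}\label{eq:iter}
\bx_{k+1}:=\bx_k+\omega\,(\mS\mA)^\dagger\mS(\vect b-\mA\bx_k).
\end{equation}
The relaxation $\omega\in[0,2]$ may be any function of $\mA$ and $\mS$, and it equals $1$ unless we say otherwise. Let $\mP$ be the orthogonal projector onto the row space of $\mS\mA$. Then $\bx_{k+1}-\bx_\star=(\I-\omega\mP)(\bx_k-\bx_\star)$, so the largest $\mu$ for which
\[
\E\big[\norm{\bx_{k+1}-\bx_\star}^2\mid\bx_k\big]\le(1-\mu)\norm{\bx_k-\bx_\star}^2
\]
always holds is $\lambda_{\min}(\E[\omega(2-\omega)\mP])$. As in~\cite{EBK}, we compare schemes by this number, which we call the \emph{rate}.

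Let $e_k$ be the $k$th elementary symmetric polynomial and put $\rho_k:=e_k/e_{k-1}$. For a vector $x$ with positive entries, $x_{-j}$ denotes $x$ with its $j$th entry deleted. Newton's inequalities show that $\rho_k$ is nonincreasing in $k$. For $k\ge2$, the identity
\[
\rho_k(x)=\frac{x_je_{k-1}(x_{-j})+e_k(x_{-j})}{x_je_{k-2}(x_{-j})+e_{k-1}(x_{-j})}
\]
writes $\rho_k(x)$ as a weighted mean of $\rho_{k-1}(x_{-j})$ and $\rho_k(x_{-j})$, and the weight of the first grows with $x_j$. Hence $\rho_k$ is nondecreasing in each variable, as is clear for $k=1$. Moreover, if $x$ has more than $k$ entries,
\begin{equation}\label{eq:newton}
\rho_{k+1}(x)\le\rho_k(x_{-j})\le\rho_k(x).
\end{equation}

Volume sampling selects $n$ rows $\mA_n$ of $\mA$ with probability proportional to $\det(\mA_n\mA_n^T)$. Its expected projector is~\cite{RK,XXZ,EBK}
\begin{equation}\label{eq:vol}
\PV n=\sum_{j=1}^Np_j^{(n)}\bv_j\bv_j^T,\qquad
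p_j^{(n)}=\frac{\lambda_je_{n-1}(\lambda_{-j})}{e_n(\lambda)}=\frac{\lambda_j}{\lambda_j+\rho_n(\lambda_{-j})}.
\end{equation}
The numerator $\lambda_je_{n-1}(\lambda_{-j})$ is the transformed eigenvalue $\lambda_j^{(n)}$ of~\cite{EBK}. The $p_j^{(n)}$ are nondecreasing in $j$, so the rate is $\mu_n:=p_1^{(n)}$. We set $\PV k:=\mat0$ for $k\le0$ and $\PV k:=\I$ for $k\ge N$, and define $\mu_k$ accordingly.

For an $n$-subset $T$ of $[N]:=\{1,\dots,N\}$, write $\lambda_T:=\prod_{j\in T}\lambda_j$. Then $p_j^{(n)}$ is the probability that $j\in T$ under the law
\[
\mathsf V_n(T):=\lambda_T/e_n(\lambda).
\]

\section{Results}\label{sec:results}

\subsection{Spectral Equalization by Gaussian Blocks}

A \emph{Gaussian block} takes $\mS$ with independent standard normal entries. Its row space has the same law as that of $n$ uniformly chosen rows of $\mat Q\mA$, where $\mat Q$ is a uniformly random orthogonal matrix. We write $\PG n$ for the expected projector and $\nu_n$ for the rate.

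\begin{theorem}\label{thm:equalize}
For every $\mA$ and $n$, we have $\PG n=\sum_jq_j^{(n)}\bv_j\bv_j^T$, where $q_1^{(n)}\le\dots\le q_N^{(n)}$ depend only on the eigenvalues and satisfy
\begin{equation}\label{eq:major}
\sum_{j=1}^mq_j^{(n)}\ge\sum_{j=1}^mp_j^{(n)},\qquad 1\le m\le N.
\end{equation}
In particular $\nu_n\ge\mu_n$, with equality if and only if $\lambda_1=\lambda_N$.
\end{theorem}

Both projectors have trace $n$, so \eqref{eq:major} says that the Gaussian spectrum is majorized by the volume-sampling spectrum. Its smallest eigenvalue is at least as large, and its largest eigenvalue is at most as large. The same advantage appears for ordinary row sampling on tall random matrices.

\begin{corollary}\label{cor:tall}
Fix $n<N$ and a positive definite $\mat\Sigma\in\R^{N\times N}$ that is not a multiple of $\I$. Let $\mA$ consist of the first $M$ rows of an independent $\mathcal N(\vect0,\mat\Sigma)$ sequence. Almost surely, for all large $M$, uniform sampling of $n$ rows has a strictly larger rate than volume sampling.
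\end{corollary}

\subsection{Limits of Oblivious Sampling}

The next theorem bounds the improvement in two ways.

\begin{theorem}\label{thm:limit}
For every $\mA$ and $n$,
\begin{equation}\label{eq:sandwich}
\PV{n-2}\preceq\PG n\preceq\PV{n+2}.
\end{equation}
In particular $\nu_n\le\mu_{n+2}$. Moreover,
\begin{equation}\label{eq:sqrt}
\nu_n\le\sqrt{\frac\pi2\cdot\frac{\mu_n}{1-\mu_n}}.
\end{equation}
\end{theorem}

We call a law for $\mS$ \emph{oblivious} if it depends on $\mA$ only through its dimensions and singular values. Together with the relaxations allowed in \eqref{eq:iter}, this covers the relaxed uniform scheme of \cite[Theorem~2]{EBK}. It also covers sparse sketches and subsampled fast transforms that are drawn afresh at each step.

\begin{theorem}\label{thm:oblivious}
Fix $M\ge N>n$, positive eigenvalues $\lambda$, and an oblivious law. There is a matrix $\mA\in\R^{M\times N}$, with $\mA^T\mA$ having these eigenvalues, on which the following holds for every relaxation rule. The rate is at most $\nu_n$, and some $\bx_0\ne\bx_\star$ satisfies
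\[
\E\norm{\bx_k-\bx_\star}^2\ge\max\{1-2\nu_n,0\}^{2k}\,\norm{\bx_0-\bx_\star}^2\qquad\text{for all }k\ge1.
\]
\end{theorem}

Thus, for each spectrum, $\nu_n$ is exactly the best rate that an oblivious scheme can guarantee. It lies between two terms, $\mu_n$ and $\mu_{n+2}$, of the hierarchy in~\cite{EBK}.

\subsection{Consequences for Gaussian Sketching}

The comparison transfers the explicit formulas of volume sampling to Gaussian sketches. For $0<t<N$, let $\gamma_t>0$ solve $\sum_j\lambda_j/(\lambda_j+\gamma_t)=t$. Let $\Err(n):=\E\norm{\mA(\I-\mP)}_F^2$ be the mean squared error of the randomized SVD with $n$ Gaussian samples, with $\Err(0):=\norm{\mA}_F^2$.

\begin{corollary}\label{cor:sketch}
For every $\mA$:
\begin{enumerate}
\item[(a)] if $4\le n\le N-4$, then $\dfrac{\lambda_j}{\lambda_j+\gamma_{n-3}}\le q_j^{(n)}\le\dfrac{\lambda_j}{\lambda_j+\gamma_{n+3}}$ for all $j$;
\item[(b)] if $2\le n<N$, then $(n+1)\rho_{n+1}(\lambda)\le\Err(n)\le(n-1)\rho_{n-1}(\lambda)$;
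\item[(c)] if $1\le n<N$, then $\nu_n\ge\Big(1-\dfrac{n-1}{N}\Big)\dfrac{n\lambda_1}{\Err(n-1)}$.
\end{enumerate}
\end{corollary}

\section{Proofs of the Main Results}\label{sec:proofs}

We work in the basis $\bv_1,\dots,\bv_N$, in which $\mA=\mU\mL^{1/2}$ and $\mU$ has orthonormal columns. For a Gaussian block, $\mG:=\mS\mU$ is an $n\times N$ standard Gaussian matrix. Denote its columns by $\bg_1,\dots,\bg_N$. Almost surely,
\[
\mP=\mL^{1/2}\mG^T\mW^{-1}\mG\mL^{1/2},\qquad \mW:=\sum_{j=1}^N\lambda_j\bg_j\bg_j^T.
\]
Changing the sign of one column shows that $\E\mP$ is diagonal. Its diagonal entries are $q_j^{(n)}:=\E P_{jj}$.

\subsection{A Mixture Representation}

Let $\mG_T$ be the square submatrix of $\mG$ with columns in $T$. By the Cauchy--Binet formula,
\[
\mathsf G_n(T):=\E\,\frac{\lambda_T\det(\mG_T)^2}{\det\mW}
\]
is a probability law on the $n$-subsets of $[N]$. The same formula gives
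\[
\sum_{T\ni j}\frac{\lambda_T\det(\mG_T)^2}{\det\mW}
=1-\frac{\det(\mW-\lambda_j\bg_j\bg_j^T)}{\det\mW}
=\lambda_j\bg_j^T\mW^{-1}\bg_j=P_{jj}.
\]
So $q_j^{(n)}$ is the probability that $j\in T$ under $\mathsf G_n$, and our task is to compare $\mathsf G_n$ with $\mathsf V_n$.

\begin{theorem}[Mixture representation]\label{thm:mixture}
There is a function $F$ on $\{\lambda_1,\dots,\lambda_N\}^n$ such that
\[
\mathsf G_n(T)=\lambda_T\,c(T),\qquad c(T):=F(\lambda_{t_1},\dots,\lambda_{t_n})\quad\text{for }T=\{t_1,\dots,t_n\},
\]
with the following properties.
\begin{enumerate}
\item[(i)] $F$ is finite, symmetric and strictly decreasing in each argument.
\item[(ii)] $y_1\cdots y_nF(y_1,\dots,y_n)$ is increasing in each argument.
\item[(iii)] If $n\ge2$, then $\mathsf G_n$ is a mixture, over two-element sets $R$, of the laws $\mathsf V_n(\,\cdot\mid R\subseteq T)$.
\end{enumerate}
\end{theorem}

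\begin{proof}
A Gaussian integral over $\R^n$ produces $(\det\mW)^{-1/2}$, so
\begin{equation}\label{eq:boson}
\frac1{\det\mW}=(2\pi)^{-n}\int_{\R^{n\times2}}\exp\Big(-\frac12\sum_{j=1}^N\lambda_j\,\bg_j^T\mX\mX^T\bg_j\Big)\,d\mX.
\end{equation}
Insert this in the definition of $\mathsf G_n(T)$ and exchange the integral and the expectation, which is allowed by nonnegativity. Fix $\mX$, and let $s_1\ge\dots\ge s_n\ge0$ be the eigenvalues of $\mX\mX^T$. Then $s_l=0$ for $l>2$, and $s_1>0$ unless $\mX=\mat0$.

Multiplying $\mG$ on the left by an orthogonal matrix changes neither its law nor $\det(\mG_T)^2$. We may therefore take $\mX\mX^T=\diag(s)$. The product of the exponential in \eqref{eq:boson} and the density of $\mG$ is then
\[
w(\mX):=\prod_{j,l}(1+s_l\lambda_j)^{-1/2}
\]
times the density of a matrix with independent centered Gaussian entries, whose $(l,j)$ entry has variance $(1+s_l\lambda_j)^{-1}$. For such a matrix, distinct terms in the expansion of a determinant are uncorrelated. The mean squared determinant is thus the permanent of the variances. This proves the formula for $\mathsf G_n$ with
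\begin{equation}\label{eq:F}
F(y):=(2\pi)^{-n}\int w(\mX)\sum_{\sigma\in\mathfrak S_n}\prod_{l=1}^n\frac1{1+s_ly_{\sigma(l)}}\,d\mX,
\end{equation}
where $\mathfrak S_n$ is the symmetric group.

The integral is finite at the arguments coming from any $T$, because $\mathsf G_n(T)\le1$. It is then finite at all arguments, since the integrands at any two of them have a bounded ratio. Properties (i) and (ii) follow from \eqref{eq:F}, because $1/(1+sy)$ decreases and $y/(1+sy)$ increases with $y$.

For (iii), only the factors with $l=1,2$ in \eqref{eq:F} differ from one. Grouping the permutations by the two indices that occur in these factors gives
\[
c(T)=\sum_{R\subseteq T,\ |R|=2}\kappa_R,
\]
where $\kappa_R>0$ does not depend on $T$. Hence $\mathsf G_n(T)=\sum_R\kappa_R\,\lambda_T\,\mathbf 1\{R\subseteq T\}$, and each summand is a positive multiple of $\mathsf V_n(T\mid R\subseteq T)$.
\end{proof}

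\subsection{Combinatorial Analysis}

We use the FKG inequality~\cite{FKG} in the following form. Let $\mathsf V$ be a positive probability law on a finite distributive lattice, with
\[
\mathsf V(T\wedge T')\,\mathsf V(T\vee T')\ge\mathsf V(T)\,\mathsf V(T')\qquad\text{for all }T,T'.
\]
Then any two nonincreasing functions have nonnegative covariance under $\mathsf V$.

\begin{proof}[Proof of Theorem~\ref{thm:equalize}]
Let $\lambda_i\le\lambda_j$. By property (ii), replacing $i\in T$ by $j\notin T$ does not decrease $\mathsf G_n(T)$. Thus $q_i^{(n)}\le q_j^{(n)}$, with equality if $\lambda_i=\lambda_j$, and $\nu_n=q_1^{(n)}$.

Write $n$-subsets as increasing sequences $t_1<\dots<t_n$ and order them coordinatewise. They are closed under coordinatewise minima and maxima, so they form a distributive lattice. Since $\lambda_{T\wedge T'}\lambda_{T\vee T'}=\lambda_T\lambda_{T'}$, the FKG inequality applies to $\mathsf V_n$. The function $c$ is nonincreasing by (i), and so is $f_m(T):=|T\cap[m]|$. The density of $\mathsf G_n$ with respect to $\mathsf V_n$ is $e_n(\lambda)\,c$. Therefore
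\begin{equation}\label{eq:cov}
\sum_{j=1}^m\big(q_j^{(n)}-p_j^{(n)}\big)=e_n(\lambda)\,\Cov_{\mathsf V_n}(c,f_m)\ge0,
\end{equation}
which is \eqref{eq:major}.

If $\lambda_1=\lambda_N$, both rates equal $n/N$. Otherwise let $m<N$ be the multiplicity of $\lambda_1$, so that the left side of \eqref{eq:cov} is $m(\nu_n-\mu_n)$. By (i), the function $c$ attains its maximum exactly on
\[
\mathcal D:=\{T:\lambda_{t_i}=\lambda_i\text{ for all }i\}.
\]
For small $\delta>0$, the function $c-\delta\mathbf 1_{\mathcal D}=\min\{c,\max c-\delta\}$ is still nonincreasing. Applying the FKG inequality to it gives
\[
\Cov_{\mathsf V_n}(c,f_m)\ge\delta\,\Cov_{\mathsf V_n}(\mathbf 1_{\mathcal D},f_m).
\]
On $\mathcal D$, the function $f_m$ takes its maximum value $\min\{m,n\}$. It is not constant, because $m,n<N$. The last covariance is therefore positive.
\end{proof}

\begin{proof}[Proof of \eqref{eq:sandwich}]
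All three matrices are diagonal, so we compare their entries. The left inequality is trivial for $n\le2$. Let $n\ge3$, and draw $T$ from $\mathsf V_n(\,\cdot\mid R\subseteq T)$ for a pair $R$.

An index $j\in R$ belongs to $T$ with probability one. The set $T\setminus R$ has the law $\mathsf V_{n-2}$ for the eigenvalues outside $R$. By \eqref{eq:vol} and two applications of \eqref{eq:newton}, an index $j\notin R$ belongs to $T$ with probability
\[
\frac{\lambda_j}{\lambda_j+\rho_{n-2}\big((\lambda_i)_{i\notin R\cup\{j\}}\big)}
\ge\frac{\lambda_j}{\lambda_j+\rho_{n-2}(\lambda_{-j})}=p_j^{(n-2)}.
\]
Averaging over $R$ by property (iii) gives $q_j^{(n)}\ge p_j^{(n-2)}$. This argument did not use the ordering of the eigenvalues.

The right inequality follows by duality. The range of $\mP$ is $\mL^{1/2}L$, where $L$ is a uniformly random $n$-dimensional subspace. Its orthogonal complement is $\mL^{-1/2}L^\perp$, and $L^\perp$ is uniformly random of dimension $N-n$. Likewise, the complement of a set with law $\mathsf V_k$ has the law $\mathsf V_{N-k}$ for the reciprocal eigenvalues $\lambda^{-1}$. Hence
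\[
1-q_j^{(n)}(\lambda)=q_j^{(N-n)}(\lambda^{-1})\ge p_j^{(N-n-2)}(\lambda^{-1})=1-p_j^{(n+2)}(\lambda).\qedhere
\]
\end{proof}

\subsection{The Square-Root Bound}

We reveal the Gaussian rows one at a time. For a positive semidefinite matrix, $e_k$ and $\rho_k$ are evaluated at its nonzero eigenvalues.

\begin{lemma}\label{lem:step}
Let $\mK\succeq\mat0$ have rank $r>k\ge1$, let $\bh$ be a standard Gaussian vector, and put
\[
\mK':=\mK-\frac{\mK\bh\bh^T\mK}{\bh^T\mK\bh}.
\]
Then $\mK'$ has rank $r-1$ almost surely, and
\[
\E\,\frac1{k\,\rho_k(\mK')}\le\frac1{(k+1)\,\rho_{k+1}(\mK)}.
\]
\end{lemma}

\begin{proof}
Restrict to the range of $\mK$ and assume that $\mK=\diag(x_1,\dots,x_r)$ with $0<x_1\le\dots\le x_r$. Let $\vect u$ be the unit vector along $\mK^{1/2}\bh$. Then $\mK'=\mK^{1/2}(\I-\vect u\vect u^T)\mK^{1/2}$. Its nonzero eigenvalues are those of the compression of $\mK$ to $\vect u^\perp$, which has the characteristic polynomial $\sum_ju_j^2\prod_{i\ne j}(z-x_i)$. Thus $e_l(\mK')=\sum_ju_j^2e_l(x_{-j})$ for every $l$, and
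\[
\frac1{\rho_k(\mK')}=\frac{\sum_ja_jb_jh_j^2}{\sum_ja_jh_j^2},\qquad
a_j:=x_je_k(x_{-j}),\quad b_j:=\frac1{\rho_k(x_{-j})}.
\]
The $b_j$ are nondecreasing in $j$, by the monotonicity of $\rho_k$. So are the $a_j$, because $a_j-a_i=(x_j-x_i)\,e_k\big((x_l)_{l\ne i,j}\big)$. It follows that the numbers
\[
d_j:=\E\,\frac{h_j^2}{\sum_ia_ih_i^2}=\int_0^\infty\frac1{1+2ta_j}\prod_i(1+2ta_i)^{-1/2}\,dt
\]
are nonincreasing in $j$. They satisfy $\sum_ja_jd_j=1$. Chebyshev's sum inequality with the weights $a_j$ now gives
\[
\E\,\frac1{\rho_k(\mK')}=\sum_ja_jb_jd_j\le\frac{\sum_ja_jb_j}{\sum_ja_j}
=\frac{k\,e_k(x)}{(k+1)\,e_{k+1}(x)}.\qedhere
\]
\end{proof}

We also need a scalar estimate. If $\xi$ is standard normal and $a>0$, then
\begin{equation}\label{eq:scalar}
\sqrt{\pi a/2}-a\le\E\,\frac a{a+\xi^2}\le\sqrt{\pi a/2}.
\end{equation}
The upper bound replaces the normal density $\varphi(t)$ by $\varphi(0)$. The error of this replacement is at most $a\int_\R(\varphi(0)-\varphi(t))\,t^{-2}\,dt$, which equals $a$ after an integration by parts.

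\begin{proof}[Proof of \eqref{eq:sqrt}]
Put $\mL':=\diag(\lambda_{-1})$ and $\mW':=\mW-\lambda_1\bg_1\bg_1^T$. The matrix $\mW'$ is almost surely invertible because $n\le N-1$. By the Sherman--Morrison formula,
\[
P_{11}=\frac{\lambda_1\bg_1^T\mW'^{-1}\bg_1}{1+\lambda_1\bg_1^T\mW'^{-1}\bg_1}.
\]
The law of $\mW'$ is invariant under orthogonal conjugation, and $\mW'$ is independent of $\bg_1$. Hence
\begin{equation}\label{eq:nu}
\nu_n=\E\,\frac{\lambda_1Y}{\lambda_1Y+D},\qquad D:=\frac1{(\mW'^{-1})_{nn}},
\end{equation}
where $Y\sim\chi^2_n$ is independent of $\mW'$.

The matrix $\mW'$ is the Gram matrix of the vectors $\mL'^{1/2}\bh_1,\dots,\mL'^{1/2}\bh_n$, where the $\bh_i$ are independent standard Gaussian vectors in $\R^{N-1}$. So $D$ is the squared distance of the last vector from the span of the others. Let $\mat\Pi_m$ project onto the span of the first $m$ vectors, and put
\[
\mK_m:=\mL'^{1/2}(\I-\mat\Pi_m)\mL'^{1/2}.
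\]
Then $D=\bh_n^T\mK_{n-1}\bh_n$ and $\mK_0=\mL'$. A Gram--Schmidt step shows that $\mK_{m+1}$ arises from $\mK_m$ as in Lemma~\ref{lem:step}, with $\bh=\bh_{m+1}$. For $0\le m\le n-2$, the lemma applies with $k=n-m-1$, since $\mK_m$ has rank $N-1-m>k$. Writing $\tau:=\tr\mK_{n-1}=\rho_1(\mK_{n-1})$, we obtain
\[
\E\,\frac1\tau\le\frac1{n\,\rho_n(\lambda_{-1})}.
\]

Given $\mK_{n-1}$, the variable $D$ is a convex combination of copies of $\tau\xi^2$. The function $t\mapsto\lambda_1Y/(\lambda_1Y+t)$ is convex. By Jensen's inequality, \eqref{eq:scalar} and the Cauchy--Schwarz inequality,
\[
\nu_n\le\E\,\frac{\lambda_1Y}{\lambda_1Y+\tau\xi^2}
\le\E\sqrt{\frac{\pi\lambda_1Y}{2\tau}}
\le\sqrt{\frac\pi2\cdot\frac{\lambda_1}{\rho_n(\lambda_{-1})}}.
\]
Finally, $\lambda_1/\rho_n(\lambda_{-1})=\mu_n/(1-\mu_n)$ by \eqref{eq:vol}. This completes the proof of Theorem~\ref{thm:limit}.
\end{proof}

\subsection{Oblivious Schemes and the Corollaries}

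\begin{proof}[Proof of Theorem~\ref{thm:oblivious}]
Take $\mA=\mU\mL^{1/2}$, where $\mU$ is uniform among $M\times N$ matrices with orthonormal columns and is independent of $\mS$. The law of $\mS\mU$ is invariant under multiplication on the right by orthogonal matrices. Given its rank $k\le n$, the row space of $\mS\mU$ is therefore uniform, like that of a $k\times N$ Gaussian matrix. Adding Gaussian rows only enlarges the row space, so $\E_{\mU,\mS}P_{11}\le\nu_n$. Hence some fixed $\mU$ has $\lambda_{\min}(\E_{\mS}\mP)\le\nu_n$. Since $\omega(2-\omega)\le1$, the rate on this matrix is at most $\nu_n$.

The symmetric matrix $\E[\omega\mP]$ lies between $\mat0$ and $2\,\E\mP$. It thus has an eigenvalue $\beta\in[0,2\lambda_{\min}(\E\mP)]$. Choose $\bx_0-\bx_\star$ to be a corresponding eigenvector. By independence, $\E[\bx_k-\bx_\star]=(1-\beta)^k(\bx_0-\bx_\star)$, and Jensen's inequality gives
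\begin{equation}\label{eq:slow}
\E\norm{\bx_k-\bx_\star}^2\ge\max\{1-2\lambda_{\min}(\E\mP),0\}^{2k}\,\norm{\bx_0-\bx_\star}^2.
\end{equation}
This proves the second claim. Note that \eqref{eq:slow} holds for every sampling law, oblivious or not.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tall}]
The expected projector of uniform sampling is a U-statistic with a bounded kernel. By the strong law for U-statistics~\cite[Section~5.4]{Serfling}, it converges almost surely to the matrix $\PG n$ belonging to $\mat\Sigma^{1/2}$. Also $\mA^T\mA/M\to\mat\Sigma$, and $\mu_n$ is continuous and invariant under scaling of the eigenvalues. The two rates therefore converge to the values of $\nu_n$ and $\mu_n$ for $\mat\Sigma^{1/2}$, and $\nu_n>\mu_n$ by Theorem~\ref{thm:equalize}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sketch}]
(a) For $1\le k<N$, \eqref{eq:newton} and \eqref{eq:vol} give
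\[
\frac{\lambda_j}{\lambda_j+\rho_k(\lambda)}\le p_j^{(k)}\le\frac{\lambda_j}{\lambda_j+\rho_{k+1}(\lambda)}.
\]
Summing over $j$ shows that $\rho_{k+1}(\lambda)\le\gamma_k\le\rho_k(\lambda)$. In particular, $\rho_{n-2}(\lambda)\le\gamma_{n-3}$ and $\rho_{n+3}(\lambda)\ge\gamma_{n+3}$. Now apply \eqref{eq:sandwich}.

(b) We have
\[
\Err(n)=\sum_j\lambda_j\big(1-q_j^{(n)}\big),\qquad
\sum_j\lambda_j\big(1-p_j^{(k)}\big)=(k+1)\rho_{k+1}(\lambda).
\]
The upper bound follows from \eqref{eq:sandwich}. The lower bound follows from \eqref{eq:major} by summation by parts. It also holds for $n=1$ and $n=0$.

(c) By \eqref{eq:vol}, $\mu_n=(1-\mu_{n-1})\lambda_1/\rho_n(\lambda)$. Here $\mu_{n-1}\le(n-1)/N$, and $n\rho_n(\lambda)\le\Err(n-1)$ by the lower bound just proved. Theorem~\ref{thm:equalize} gives the claim.
\end{proof}

\section{Examples}\label{sec:examples}

A flat spectrum has $\nu_n=\mu_n$. Both upper bounds in Theorem~\ref{thm:limit} are shown to be sharp by spectra with two clusters.

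\begin{proposition}\label{prop:sharp}
Let $h$ eigenvalues equal $1$ and the remaining $N-h\ge1$ equal $\varepsilon$. Let $\varepsilon\to0$ with $N$, $h$ and $n$ fixed.
\begin{enumerate}
\item[(a)] If $h=n$, then $\mu_n\le n\varepsilon$, while $\nu_n\ge C\sqrt\varepsilon$ for all small $\varepsilon$, with $C=C(N,n)>0$.
\item[(b)] If $h=n=N-1$, then $\nu_n^2(1-\mu_n)/\mu_n\to\frac\pi2(\E\chi_n)^2/n$. This limit tends to $\pi/2$ as $n\to\infty$.
\item[(c)] If $h=n+1$, then $\nu_n/\mu_{n+1}\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:newton}, $\rho_h(\lambda_{-1})$ is at least its value $1/h$ at the $h$ large eigenvalues alone. Thus $\mu_h/(1-\mu_h)\le h\varepsilon$, with equality if $N=h+1$.

Let $h\ge n$. Choose $n-1$ of the columns $\bg_j$ with $\lambda_j=1$, and a unit vector $\vect y$ that is orthogonal to them and depends only on them. The vector $\mL^{1/2}\mG^T\vect y$ lies in the range of $\mP$. Its squared norm on the small cluster is $\varepsilon Y$, and on the large cluster it is $Z$, where $Y\sim\chi^2_{N-h}$ and $Z\sim\chi^2_{h-n+1}$ are independent. The projector onto this vector is at most $\mP$. Taking the trace over the small cluster gives
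\begin{equation}\label{eq:cluster}
(N-h)\,\nu_n\ge\E\,\frac{\varepsilon Y}{\varepsilon Y+Z}.
\end{equation}

For $h=n$ we have $Z\sim\chi_1^2$, and (a) follows from \eqref{eq:scalar}. For $h=n+1$ we have $\E[1/Z]=\infty$. Monotone convergence then gives $\nu_n/\varepsilon\to\infty$, which proves (c).

In (b), the variable $D$ in \eqref{eq:nu} has the law $\chi_1^2$. So \eqref{eq:scalar} gives $\nu_n=\sqrt{\pi\varepsilon/2}\;\E\chi_n+O(\varepsilon)$, while $\mu_n/(1-\mu_n)=n\varepsilon$. Finally, $(\E\chi_n)^2/n\to1$.
\end{proof}

The gain in (a) is a gain in iteration count. To halve the mean squared error from a worst-case starting point, volume sampling needs at least a constant times $\varepsilon^{-1}$ iterations, by \eqref{eq:slow}. Gaussian blocks need $O(\varepsilon^{-1/2})$.

The clustered spectrum in \cite[Figure~1]{EBK} has $N=8$, $h=4$ and $\varepsilon=10^{-4}$. Since $\sqrt{\pi/2}\;\E\chi_4=3\pi/4$, the bounds \eqref{eq:scalar} and \eqref{eq:cluster} give
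\[
\mu_4\le4\cdot10^{-4},\qquad
\nu_4\ge\tfrac14\big(\tfrac{3\pi}4\cdot10^{-2}-4\cdot10^{-4}\big)>5.7\cdot10^{-3}.
\]
On this spectrum, the Gaussian rate is more than fourteen times the volume-sampling rate.

\section{Related Work and Discussion}\label{sec:discussion}

Formula \eqref{eq:vol} goes back to Rodomanov and Kropotov~\cite{RK} for coordinate descent. It was used for block Kaczmarz by Xiang, Xie and Zhang~\cite{XXZ}, and a version with random block size is due to Mutn\'y, Derezi\'nski and Krause~\cite{MDK}. The equalization viewpoint and the comparison with uniform sampling come from~\cite{EBK}. Our results show that the equalization described there is not the most that is possible. They also show that the same recursion, run two steps further, bounds what any oblivious scheme can guarantee.

The closest work on Gaussian blocks is that of Derezi\'nski and Rebrova~\cite{DR}, which improved on~\cite{RN}. Their Theorem~3.1 gives $\nu_n\ge(1-\epsilon)\,n\lambda_1/\Err(n-1)$ with $\epsilon\le(4n+8\log(3N))/N$, a bound that is void for $n\ge N/4$. Corollary~\ref{cor:sketch}(c) has $\epsilon=(n-1)/N$, is nontrivial for every $n<N$, and is an equality for flat spectra. Their two-sided estimate of the expected projector, Theorem~3.8, covers sub-Gaussian sketches but requires the stable rank to exceed a multiple of $n$. The related estimates in~\cite{DLLM} also rely on a large stable rank. For Gaussian sketches, \eqref{eq:sandwich} and Corollary~\ref{cor:sketch}(a) need no such hypothesis. Lower bounds up to constant factors, for wider classes of sketches, appear in~\cite{DLNR}.

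Determinantal distributions have served before as tractable substitutes for independent samples. Derezi\'nski, Liang and Mahoney~\cite{DLM} use one as a surrogate for a random design. Derezi\'nski and Yang~\cite{DY} show that, after a randomized Hadamard transform, a uniform block that is larger by logarithmic factors can be coupled to contain a determinantal one. Theorem~\ref{thm:equalize} requires no enlargement, at the price of a fully random rotation. The expression $(k+1)\rho_{k+1}$ in Corollary~\ref{cor:sketch}(b) is the known error of volume sampling in low-rank approximation~\cite{GS}. Combining that corollary with the tail bound of~\cite{GS} gives
\[
\Err(n)\le\Big(1+\frac{k}{n-k-1}\Big)\sum_{j\le N-k}\lambda_j,\qquad 0\le k\le n-2,
\]
which is the estimate of Halko, Martinsson and Tropp~\cite[Theorem~10.5]{HMT} with the same constant.

For $n=1$, the matrix $\PG1$ is the spatial sign covariance matrix of robust statistics. D\"urre, Tyler and Vogel~\cite{DTV} gave an integral formula for its eigenvalues and showed that they are closer together than those of the covariance. The case $n=1$ of Theorem~\ref{thm:equalize} is therefore theirs. Several of our tools are also standard. Gaussian integrals such as \eqref{eq:boson} are common in the study of correlated Wishart matrices~\cite{RKGZ}. The law $\mathsf G_n$ is an average of the determinantal measures of projections~\cite{Lyons}, and Theorem~\ref{thm:oblivious} uses the usual averaging over rotations. The new step is the mixture representation, together with its use for all block sizes through the FKG inequality and duality.

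Our comparisons count iterations, and a Gaussian block is more expensive to form than a block of rows. Theorem~\ref{thm:oblivious} concerns the worst singular vectors for a given spectrum, so an oblivious scheme may do better on a particular matrix. Theorem~\ref{thm:equalize} compares one-step rates. By \eqref{eq:slow}, small one-step rates of unrelaxed schemes determine the long-run mean-square exponents up to a constant factor, but we do not claim that those exponents are ordered in the same way. It remains open whether a fast structured transform can guarantee the rate $\mu_n$ with only a bounded number of additional rows.

\end{document}
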